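# The Strong CHIP and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Moreau derives the subdifferential sum rule for two proper lower semicontinuous convex functions from the exactness of the inf-convolution of their conjugates. We prove that a real Banach space has the Radon–Nikodým property if and only if the converse holds generically. This means that the sum rule always implies exactness on a dense open subset of the interior of the domain of the conjugate of the sum. Every other Banach space contains a half-space and a bounded convex body with the strong conical hull intersection property (the strong CHIP) for which exactness holds only on a $\sigma$-porous set. We also solve the problem for an individual closed convex set which has an interior point or lies in a closed hyperplane. The generic converse holds for such a set exactly when the bounded closed convex subsets of its boundary are dentable. The full converse holds exactly when each closed convex subset of its boundary is weakly compact or lies in a line. The last statement contains the Euclidean half-strip theorem of Ernst and Théra.

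**Key words.** strong conical hull intersection property, exact infimal convolution, Fenchel duality, Radon–Nikodým property, dentability, weak compactness

**AMS subject classifications.** 90C46, 46B22, 46N10, 49N15

## 1. Introduction

This article asks how much duality is implied by the *strong conical hull intersection property* (strong CHIP) of Deutsch, Li, and Ward [8]. Let $X$ be a real Banach space, and let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions on $X$. Two functions $\Phi,\Psi\in\Gamma_0(X)$ satisfy the *sum rule* if their domains meet and

$$\partial(\Phi+\Psi)=\partial\Phi+\partial\Psi. \tag{1.1}$$

A pair $(C,D)$ of closed convex sets has the strong CHIP if the indicator functions of the two sets satisfy the sum rule. In terms of normal cones, this means that $C\cap D\neq\emptyset$ and

$$N_{C\cap D}(x)=N_C(x)+N_D(x)\qquad\forall x\in C\cap D. \tag{1.2}$$

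The usual route to (1.1) goes through conjugate functions. For every $f\in X^*$,

$$(\Phi+\Psi)^*(f)\le \Phi^*\square\Psi^*(f):=\inf_{g\in X^*}\big(\Phi^*(g)+\Psi^*(f-g)\big). \tag{1.3}$$

We call the inf-convolution *exact at $f$* if equality holds in (1.3) and the infimum is attained. In that case the problem of minimizing $\Phi+\Psi-f$ has no duality gap, and its Fenchel dual has a solution. Set

$$E(\Phi,\Psi)=\{f\in X^*:\ \Phi^*\square\Psi^*\text{ is exact at }f\},\qquad U(\Phi,\Psi)=\operatorname{int}\operatorname{dom}(\Phi+\Psi)^*.$$

Topological terms refer to the norm unless otherwise stated. The set $U(\Phi,\Psi)$ consists of those $f$ for which $\Phi+\Psi-f$ is coercive. For indicator functions we write $E(C,D)$ and $U(C,D)$, and the conjugates are the support functions $\sigma_C$ and $\sigma_D$. Note that $U(C,D)=X^*$ when $C\cap D$ is bounded.

Moreau's theorem [15] says that $E(\Phi,\Psi)=X^*$ implies the sum rule. The sum rule itself only asserts exactness at those $f$ for which $\Phi+\Psi-f$ attains its minimum. The question is what it implies for the other functionals.

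The converse of Moreau's theorem holds for cones, by results of Bauschke, Borwein, and Li [1] in Hilbert spaces and of Burachik and Jeyakumar [6] in Banach spaces. It also holds for sublinear functions [7]. Further relations between the sum rule, exactness, linear regularity, and the absence of a duality gap are studied in [2, 4, 12]. The result closest to ours is due to Ernst and Théra [9]. They proved that a closed convex subset $C$ of a Euclidean space satisfies the converse, for all sets $D$, if and only if its boundary contains no half-strip.

In a Euclidean space, exactness can fail under the sum rule only at boundary points of $\operatorname{dom}(\Phi+\Psi)^*$. We show that in a Banach space it can fail at nearly every functional, even for bounded $C\cap D$, and we determine the spaces in which this happens.

Recall that a *slice* of a nonempty bounded set $A$ is a set $\{x\in A:\langle x,f\rangle>\sigma_A(f)-\alpha\}$ with $f\in X^*$ and $\alpha>0$. The set $A$ is *dentable* if it has slices of arbitrarily small diameter. The space $X$ has the *Radon–Nikodým property* (RNP) if all its nonempty bounded closed convex subsets are dentable [5]. Reflexive spaces and separable duals, such as $\ell_1$, have the RNP, while $c_0$, $L^1[0,1]$, and $C[0,1]$ do not. We call a set *porous* if, for some $c>0$, every ball of radius $\rho$ contains a ball of radius $c\rho$ which misses the set. A countable union of porous sets is *$\sigma$-porous*; such a union is meager.

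Our main result (Theorem 5.1) is a dichotomy. If $X$ has the RNP, the sum rule implies exactness on a dense open subset of $U(\Phi,\Psi)$. If $X$ fails the RNP, there are a closed half-space $C$ and a bounded convex body $D$ with the strong CHIP such that $E(C,D)$ is $\sigma$-porous. (A *convex body* is a closed convex set with an interior point.) This pair has no duality gap. It is also *locally linearly regular*: each point of $C\cap D$ has a neighborhood on which the distance functions satisfy $d_{C\cap D}\le L(d_C+d_D)$ for some constant $L$. Thus even an error bound at every feasible point cannot replace the RNP.

We also answer the question set by set, in every Banach space, for closed convex sets $C$ which have an interior point or lie in a closed hyperplane (Theorem 5.2). Every closed convex subset of a Euclidean space is of this kind. The generic converse is governed by the dentability of the bounded convex subsets of the boundary of $C$. The full converse holds if and only if each closed convex subset of the boundary is weakly compact or lies in a line. Finally, if "generic" is understood in the sense of measure instead of category, the RNP must be replaced by reflexivity (Corollary 5.3).

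The positive statements follow quickly from Stegall's variational principle [17], so the work lies in the converse statements. Bourgain and Stegall proved that the support functionals of a separable nondentable bounded closed convex set form a meager set (see [5, section 3.5]). That theorem concerns the primal problem only, and the dual problem may well be solvable when the primal is not. Our new tool is an infinite Minkowski sum which ties the two problems together (Proposition 3.3). We combine it with the covering idea of Bourgain and Stegall, and with arguments of Maynard [14], Huff and Morris [10], and James [11]. The use of translates of compact sets to detect nonreflexivity comes from Matoušková and Stegall [13].

The paper is organized as follows. Section 2 contains the positive results. Section 3 constructs the set $D$ when a face of $C$ contains a nondentable set. Section 4 applies the same construction to faces which are not weakly compact. The characterizations are collected in section 5. Standard facts of convex analysis, including Ekeland's principle, may be found in [15, 16].

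## 2. Convex sets without nondentable boundary subsets

We first treat functions.

**Proposition 2.1.** *Let $\Phi,\Psi\in\Gamma_0(X)$ satisfy the sum rule.*

(i) *If every nonempty bounded closed convex subset of $\operatorname{dom}\Phi\cap\operatorname{dom}\Psi$ is dentable, then $E(\Phi,\Psi)$ contains a dense open subset of $U(\Phi,\Psi)$. On this subset a minimizer $g$ in (1.3) can be chosen in a locally bounded way.*

(ii) *If every such subset is weakly compact, then $U(\Phi,\Psi)\subset E(\Phi,\Psi)$.*

The proof uses the following standard fact.

**Lemma 2.2.** *If the sum rule holds and $\Phi+\Psi-f$ attains its minimum, then $f\in E(\Phi,\Psi)$.*

*Proof of Lemma 2.2.* Let $x$ be a minimizer. By (1.1) there is $g\in\partial\Phi(x)$ with $f-g\in\partial\Psi(x)$. Hence
$$\Phi^*(g)+\Psi^*(f-g)=\langle x,f\rangle-\Phi(x)-\Psi(x)=(\Phi+\Psi)^*(f).\qquad\square$$

We also use Stegall's variational principle ([17]; see also [16, Chapter 5]) in the following form. *Let $A$ be a nonempty bounded closed convex set all of whose nonempty closed convex subsets are dentable. Let $\psi:A\to\mathbb R$ be lower semicontinuous and bounded below. Then $\psi-f$ attains its minimum on $A$ for all $f$ in a dense $G_\delta$ subset of $X^*$.*

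*Proof of Proposition 2.1.* Put $\varphi=\Phi+\Psi$ and $U=U(\Phi,\Psi)$. The function $\varphi^*$ is convex and lower semicontinuous on a Banach space, so it is continuous on $U$.

Fix $f_0\in U$. There are $\alpha>0$ and $\beta\in\mathbb R$ such that $\varphi^*\le\beta$ on the closed ball $B(f_0,\alpha)$. Therefore $\varphi-f_0\ge\alpha\|\cdot\|-\beta$. With $s=\inf(\varphi-f_0)$, the set
$$A=\{x\in X:\ \varphi(x)-\langle x,f_0\rangle\le s+1\}$$
is a nonempty bounded closed convex subset of $\operatorname{dom}\varphi$. In case (ii), $A$ is weakly compact, so $\varphi-f_0$ attains its minimum and Lemma 2.2 applies.

Consider case (i). Suppose that $\|f-f_0\|\operatorname{diam}A\le 1/2$ and that $x$ minimizes $\varphi-f$ on $A$. Then $\varphi(x)-\langle x,f_0\rangle\le s+1/2$. Every segment from $x$ to a point of $\operatorname{dom}\varphi$ therefore has an initial part in $A$. By convexity, $x$ minimizes $\varphi-f$ on $X$. Stegall's principle and Lemma 2.2 now show that $E(\Phi,\Psi)$ is residual in a neighborhood of $f_0$.

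On the other hand, $E(\Phi,\Psi)\cap U$ is the union of the sets
$$E_m=\{f\in U:\ \Phi^*(g)+\Psi^*(f-g)\le\varphi^*(f)\text{ for some }g\text{ with }\|g\|\le m\},\quad m\ge1. \tag{2.1}$$
Each $E_m$ is closed in $U$. Indeed, dual balls are weak\* compact, $\Phi^*$ and $\Psi^*$ are weak\* lower semicontinuous, and $\varphi^*$ is continuous on $U$. By Baire's theorem, every neighborhood of $f_0$ contains an interior point of some $E_m$. Thus $\bigcup_m\operatorname{int}E_m$ is the required dense open subset of $U$. $\square$

For sets, only the boundary of $C$ matters.

**Theorem 2.3.** *Let $(C,D)$ be a pair of closed convex subsets of $X$ with the strong CHIP.*

(a) *If every nonempty bounded closed convex subset of the boundary of $C$ is dentable, then $E(C,D)$ contains a dense open subset of $U(C,D)$.*

(b) *If every such subset is weakly compact, then $U(C,D)\subset E(C,D)$.*

(c) *If every closed convex subset of the boundary of $C$ is weakly compact or lies in a line, then $E(C,D)=X^*$.*

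*Proof of Theorem 2.3.* As in [9], we distinguish two cases. If $D$ meets the interior of $C$, the Moreau–Rockafellar theorem gives $E(C,D)=X^*$. Otherwise $C\cap D$ lies in the boundary of $C$, and (a) and (b) follow from Proposition 2.1. In case (c), every functional which is bounded above on $C\cap D$ attains its maximum there, so Lemma 2.2 applies to it. At any other functional both sides of (1.3) equal $+\infty$, and exactness is trivial. $\square$

## 3. Convex sets with nondentable boundary subsets

By a *face* of a closed convex set $C$ we mean a nonempty set
$$F=\{x\in C:\ \langle x,q\rangle=\sigma_C(q)\},\qquad q\in X^*,\ \|q\|=1.$$
The case $F=C$ is allowed.

When $C\cap D$ is nonempty and bounded, we measure the failure of exactness by
$$\gamma_\lambda(f)=\inf_{\|g\|\le\lambda}\big(\sigma_C(g)+\sigma_D(f-g)\big)-\sigma_{C\cap D}(f)\ \ge0,\qquad\lambda>0.$$
By Fenchel duality, $\gamma_\lambda(f)$ is the error made in maximizing $f$ over $C\cap D$ when the constraint $x\in C$ is replaced by the penalty $\lambda d_C$. If $f\in E(C,D)$, then $\gamma_\lambda(f)=0$ for all large $\lambda$. Below, $\omega:(0,\infty)\to(0,\infty)$ is any prescribed function which tends to $0$ at infinity.

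**Theorem 3.1.** *Let $C$ be a closed convex subset of $X$, and assume that a face of $C$ contains a nonempty bounded convex set which is not dentable. Then there is a bounded convex body $D$ such that:*

(i) *the pair $(C,D)$ has the strong CHIP and is locally linearly regular;*

(ii) *$\sigma_C\square\sigma_D=\sigma_{C\cap D}$ on $X^*$;*

(iii) *the set of all $f$ with $\gamma_\lambda(f)=O(\omega(\lambda))$ as $\lambda\to\infty$ is $\sigma$-porous.*

*In particular, $E(C,D)$ is $\sigma$-porous.*

So the penalized values converge for every linear objective, but for a generic objective they do not converge at the prescribed rate, however slow that rate is.

### 3.1. Construction and properties of the set $D$

Fix a face $F$ of $C$, a functional $q$ which defines it, and $v\in X$ with $\langle v,q\rangle=1$. The first step lifts a sequence of subsets of $F$ slightly out of $C$.

**Lemma 3.2.** *Let $K\subset F$ be closed and convex, and let $x_0\in K$. For $n\ge1$, let $Y_n\subset F$ be nonempty and bounded, and let $t_n\in(0,1]$. Assume that for all $x\in K$ and $f\in N_K(x)$ there is $m$ such that*
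$$\sigma_{Y_n}(f)\le\sigma_K(f)\qquad\forall n\ge m. \tag{3.1}$$
*Define the convex body*
$$D=\overline{\operatorname{co}}\Big(K\cup B(x_0+2v,1)\cup\bigcup_{n\ge1}(Y_n+t_nv)\Big).$$
*Then $C\cap D=K$, the pair $(C,D)$ has the strong CHIP, and for all $f,g\in X^*$ and $n\ge1$,*
$$\sigma_C(g)+\sigma_D(f-g)\ge\sigma_{Y_n}(f)-t_n\|v\|\,(\|f\|+\|g\|). \tag{3.2}$$
*More precisely, if $f\in N_K(x)$ satisfies (3.1), then there is $\mu\ge0$ such that*
$$\mu q\in N_C(x),\qquad f-\mu q\in N_D(x). \tag{3.3}$$
*If $D$ is bounded, one can take $\mu\le L_m\|f\|$, where $L_m$ does not depend on $x$ or $f$.*

*Proof of Lemma 3.2.* Let $x\in K$, and let $f\in N_K(x)$ satisfy (3.1). Denote by $T$ the union of $B(x_0+2v,1)$ and the sets $Y_n+t_nv$ with $n<m$. Put $t=\min(t_1,\dots,t_m)$. The set $T$ is bounded, and $\langle z-x,q\rangle\ge t$ for all $z\in T$. Set
$$\mu=\|f\|\Big(\|v\|+\frac1t\sup_{z\in T}\|z-x\|\Big).$$

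The inequality $\langle z-x,f-\mu q\rangle\le0$ holds for $z\in T$ by the choice of $\mu$. It holds for $z\in K$ because $q$ is constant on $K$. Finally, if $z=y+t_nv$ with $y\in Y_n$ and $n\ge m$, then
$$\langle z-x,f-\mu q\rangle=\langle y-x,f\rangle+t_n(\langle v,f\rangle-\mu)\le0.$$
Hence the inequality holds on $D$. Since $x\in F$, we also have $\mu q\in N_C(x)$. This proves (3.3). If $D$ is bounded, we may take $L_m=\|v\|+t^{-1}\operatorname{diam}D$.

Now let $z\in C\cap D$. By (3.3), $\langle z-x,f\rangle\le0$ for all $x\in K$ and $f\in N_K(x)$. By the Bishop–Phelps theorem [3], a nonempty closed convex subset of a Banach space is the intersection of its supporting half-spaces. Thus $z\in K$, and so $C\cap D=K$. The strong CHIP then follows from (3.3).

To prove (3.2), take $y\in Y_n$. Since $y\in C$ and $y+t_nv\in D$,
$$\sigma_C(g)+\sigma_D(f-g)\ge\langle y,g\rangle+\langle y+t_nv,f-g\rangle=\langle y,f\rangle+t_n\langle v,f-g\rangle.\qquad\square$$

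We now need sets $K$ and $Y_n$ such that (3.1) holds for every functional attaining its maximum on $K$, while $\sigma_{Y_n}-\sigma_K$ is not too small at most other functionals. We take for $K$ an infinite Minkowski sum, and obtain $Y_n$ by enlarging a single summand.

**Proposition 3.3.** *Let $A\subset F$ be bounded and convex, let $S_1\subset S_2\subset\cdots$ be nonempty convex subsets of $A$, and put $\Delta_n=\sigma_A-\sigma_{S_n}\ge0$. Assume that there is $\delta>0$ with the following property.*

(H) *For every nonempty $Z\subset A$ with $\operatorname{diam}Z\le\delta$ there is $m$ such that $\Delta_m(f)=0$ whenever $\sigma_Z(f)=\sigma_A(f)$.*

*Then there is a bounded convex body $D$ which satisfies* (i) *and* (ii) *of Theorem 3.1 and for which*
$$\gamma_\lambda(f)=O(\omega(\lambda))\quad\Longrightarrow\quad\sup_n n^n\Delta_n(f)<\infty. \tag{3.4}$$

*Proof of Proposition 3.3.* Choose $\eta\in(0,1/2]$ with $\eta\operatorname{diam}A\le\delta/4$, and set
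$$W=\Big\{\sum_{j\ge1}2^{-j}s_j:\ s_j\in S_j\text{ for all }j\Big\},\qquad K=\overline{(1-\eta)A+\eta W}.$$
Define $Y_n$ in the same way as $K$, but with the single set $S_n$ replaced by $A$. The sets $W$, $K$, and $Y_n$ are convex and lie in $\overline A\subset F$. Support functions are additive under these sums, so
$$\sigma_K=(1-\eta)\sigma_A+\eta\sigma_W,\qquad\sigma_{Y_n}-\sigma_K=\eta2^{-n}\Delta_n. \tag{3.5}$$
Put $r_n=(2n)^{-n}$, choose $\lambda_n\ge n$ with $\omega(\lambda_n)\le r_n$, and let $t_n=r_n/\lambda_n$. Define $D$ as in Lemma 3.2, with any $x_0\in K$. This set is bounded.

*Step 1: the strong CHIP.* Fix $\bar x\in K$ and let
$$Z=\{a\in A:\ \|(1-\eta)a+\eta w-\bar x\|<\delta/8\text{ for some }w\in W\}.$$
This set is nonempty. For $a,a'\in Z$ we have
$$(1-\eta)\|a-a'\|\le\delta/4+\eta\operatorname{diam}A\le\delta/2,$$
so $\operatorname{diam}Z\le\delta$. Let $m$ be given by (H).

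Take $x\in K$ with $\|x-\bar x\|<\delta/8$, and $f\in N_K(x)$. Write $x=\lim_i((1-\eta)a_i+\eta w_i)$ with $a_i\in A$ and $w_i\in W$. Then $a_i\in Z$ for large $i$. Since $\langle x,f\rangle=\sigma_K(f)$, the first identity in (3.5) forces $\langle a_i,f\rangle\to\sigma_A(f)$. Hence $\sigma_Z(f)=\sigma_A(f)$, and so $\Delta_n(f)=0$ for all $n\ge m$. By (3.5), condition (3.1) holds.

As $\bar x$ was arbitrary, Lemma 3.2 applies. Thus $C\cap D=K$, and $(C,D)$ has the strong CHIP. Note that one index $m$ serves for all $x\in K$ with $\|x-\bar x\|<\delta/8$ and all $f\in N_K(x)$.

*Step 2: local linear regularity.* Keep $\bar x$ and $m$, and let $\|z-\bar x\|<\delta/16$. Ekeland's principle gives $x\in K$ with $\|z-x\|\le\|z-\bar x\|$ which minimizes $\|z-\cdot\|+\frac12\|\cdot-x\|$ on $K$. Then $\|x-\bar x\|<\delta/8$. The optimality condition at $x$ yields $f\in N_K(x)$ with
$$\|f\|\le\tfrac32,\qquad\langle z-x,f\rangle\ge\tfrac12\|z-x\|.$$
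Splitting $f$ as in (3.3), we obtain
$$\tfrac12d_K(z)\le\mu\,d_C(z)+\|f-\mu q\|\,d_D(z)\le\tfrac32(1+L_m)\big(d_C(z)+d_D(z)\big).$$

*Step 3: there is no duality gap.* The function $\sigma_C\square\sigma_D$ lies between $\sigma_K$ and $\sigma_D$, so it is finite. It is Lipschitz because $\sigma_D$ is. By Lemma 2.2 it agrees with $\sigma_K$ at every functional which attains its maximum on $K$. These functionals are dense in $X^*$ by the Bishop–Phelps theorem. Hence the two functions coincide.

*Step 4: proof of (3.4).* Relations (3.2) and (3.5) give
$$\eta2^{-n}\Delta_n(f)\le\gamma_{\lambda_n}(f)+t_n\|v\|(\|f\|+\lambda_n)\le\gamma_{\lambda_n}(f)+r_n\|v\|(\|f\|+1).$$
If $\gamma_\lambda(f)=O(\omega(\lambda))$, the right-hand side is $O(r_n)$. Therefore $\Delta_n(f)=O(n^{-n})$. $\square$

### 3.2. The use of nondentability

The next lemma provides lower bounds for $\Delta_n$.

**Lemma 3.4.** *Let $A$ and $P$ be nonempty bounded convex sets, and let $r>0$. Assume that every slice of $A$ contains a point $z$ with $d_P(z)>2r$, and that $S=\{x\in A:d_P(x)\le r\}$ is nonempty. Then for all $f\in X^*$ and $\rho>0$ there is $f'\in B(f,\rho)$ with*
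$$\sigma_A(f')-\sigma_S(f')\ge\rho r/2.$$

*Proof of Lemma 3.4.* Choose $z\in A$ with $\langle z,f\rangle>\sigma_A(f)-\rho r/2$ and $d_P(z)>2r$. By separation there is $h\in X^*$ with $\|h\|=1$ and $\langle z,h\rangle\ge\sigma_P(h)+2r$. For $f'=f+\rho h$ we get
$$\sigma_A(f')\ge\sigma_A(f)+\rho\sigma_P(h)+\tfrac32\rho r,\qquad\sigma_S(f')\le\sigma_A(f)+\rho\sigma_P(h)+\rho r.\qquad\square$$

*Proof of Theorem 3.1.* Let $M$ be a nonempty bounded convex nondentable subset of the face $F$. Choose $\varepsilon>0$ such that all slices of $M$ have diameter greater than $32\varepsilon$.

We first pass to a separable subset, following Maynard [14]. By separation, each $x\in M$ belongs to the closed convex hull of $M\setminus B(x,16\varepsilon)$, and hence to that of a countable subset of $M\setminus B(x,16\varepsilon)$. Starting from one point and iterating, we obtain a nonempty countable set $M_0\subset M$ such that
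$$x\in\overline{\operatorname{co}}\big(M_0\setminus B(x,16\varepsilon)\big)\qquad\forall x\in M_0.$$
The set $A=\operatorname{co}M_0$ is separable. Every slice of $A$ contains some $x\in M_0$, and therefore also a point of $M_0\setminus B(x,16\varepsilon)$. So all slices of $A$ have diameter greater than $16\varepsilon$.

Next we show that no slice of $A$ is covered by finitely many closed balls of radius $4\varepsilon$; this observation goes back to Huff and Morris [10]. Let $B=B(x,4\varepsilon)$ meet $A$. Lemma 3.4, with $P=\{x\}$ and $r=4\varepsilon$, shows that the closed set $\{\sigma_{A\cap B}=\sigma_A\}$ is nowhere dense in $X^*$. Suppose that a slice defined by $f$ were covered by such balls $B_1,\dots,B_k$. Since $A$ is bounded, we would have $\sigma_A=\max_j\sigma_{A\cap B_j}$ near $f$. A neighborhood of $f$ would then be covered by finitely many nowhere dense sets, which is impossible.

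Let $(x_n)$ be dense in $A$, and set
$$P_n=\operatorname{co}\{x_1,\dots,x_n\},\qquad S_n=\{x\in A:\ d_{P_n}(x)\le\varepsilon\}.$$
Every subset of $A$ of diameter at most $\varepsilon/2$ lies in some $S_m$. Hence (H) holds with $\delta=\varepsilon/2$. Let $D$ be given by Proposition 3.3. By (3.4), it remains to show that each of the sets
$$G_k=\{f\in X^*:\ \Delta_n(f)\le k\,n^{-n}\text{ for all }n\},\qquad k\ge1,$$
is porous.

Since $P_n$ is compact, $\{d_{P_n}\le2\varepsilon\}$ is covered by finitely many balls of radius $4\varepsilon$. It therefore contains no slice of $A$. So Lemma 3.4 applies with $P=P_n$ and $r=\varepsilon$, for every $n$.

Given $f\in X^*$ and $\rho>0$, choose $n$ with $kn^{-n}<\rho\varepsilon/4$. Then choose $f'\in B(f,\rho)$ with $\Delta_n(f')\ge\rho\varepsilon/2$. The function $\Delta_n$ is $2R$-Lipschitz, where $R=\sup_{x\in A}\|x\|$. With $c=\varepsilon/(8R)$, we get $\Delta_n\ge\rho\varepsilon/4$ on $B(f',c\rho)$. This ball misses $G_k$ and lies in $B(f,(1+c)\rho)$. Hence $G_k$ is porous. $\square$

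## 4. Convex sets with boundary subsets which are not weakly compact

The construction of section 3.1 also detects the two obstructions to exactness at every functional. The second one is the Banach space form of a boundary half-strip.

**Theorem 4.1.** *Let $M$ be a closed convex subset of a face of a closed convex set $C\subset X$.*

(a) *If $M$ is bounded and not weakly compact, there is a bounded convex body $D$ which satisfies* (i) *and* (ii) *of Theorem 3.1 and for which $X^*\setminus E(C,D)$ contains a translate of every compact subset of $X^*$.*

(b) *If $M$ is unbounded and does not lie in a line, there are a convex body $D$ and $f\in X^*$ such that $(C,D)$ has the strong CHIP and $\sigma_{C\cap D}(f)<\sigma_C\square\sigma_D(f)$.*

Part (b) produces a duality gap, whereas the Euclidean example of [9] exhibits an infimum which is not attained.

*Proof of Theorem 4.1.* *Case* (a). We begin with a sequence of the type used by James [11]. The weak\* closure of $M$ in $X^{**}$ contains a point $\xi\notin X$. Put $R=2/\operatorname{dist}(\xi,X)$. For every finite-dimensional subspace $V\subset X$, the restriction of $\xi$ to $V^\perp$ has norm $\operatorname{dist}(\xi,V)\ge2/R$. We can therefore choose alternately $h_n\in X^*$ and $x_n\in M$ such that $\|h_n\|\le R$, $\xi(h_n)=1$, and
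$$\langle x_n,h_k\rangle=0\quad(n<k),\qquad|\langle x_n,h_k\rangle-1|\le4^{-n}\quad(n\ge k). \tag{4.1}$$

Set $A=\operatorname{co}\{x_n:n\ge1\}$ and $S_n=\operatorname{co}\{x_1,\dots,x_n\}$. We check (H) with $\delta=1/(4R)$. Let $Z\subset A$ be nonempty with $\operatorname{diam}Z\le\delta$. Then $Z$ meets some $S_m$, on which $h_{m+1}$ vanishes. So $h_{m+1}\le1/4$ on $Z$. By (4.1), a convex combination of the $x_n$ which belongs to $Z$ puts weight at least $1/2$ on $x_1,\dots,x_m$. Therefore $\sigma_Z\le\sigma_A-\frac12\Delta_m$, and (H) follows. Let $D$ be given by Proposition 3.3, for any choice of $\omega$.

Let $Q\subset X^*$ be nonempty and compact. Put
$$\ell(f)=\limsup_n\langle x_n,f\rangle,\qquad\beta_n=\max_{f\in Q}\Big(\sup_{j\ge n}\langle x_j,f\rangle-\ell(f)\Big).$$
The functions being maximized are continuous in $f$ and decrease to $0$. By Dini's theorem, $\beta_n$ decreases to $0$. Let $b=2\beta_1+2$ and $\tau_n=\beta_n+b2^{-n}$, so that $\tau_n$ decreases to $0$ and $\tau_1\le b$. Define
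$$f_0=\sum_{k\ge2}(\tau_{k-1}-\tau_k)h_k.$$
By (4.1), $|\langle x_n,f_0\rangle-(\tau_1-\tau_n)|\le b4^{-n}$. For $f\in Q$ it follows that $\sigma_A(f_0+f)\ge\tau_1+\ell(f)$, while for every $j$,
$$\langle x_j,f_0+f\rangle\le\tau_1-\tau_j+b4^{-j}+\ell(f)+\beta_j\le\tau_1+\ell(f)-2^{-j}.$$
Thus $\Delta_n(f_0+f)\ge2^{-n}$ for all $n$. By (3.4), the set $f_0+Q$ misses $E(C,D)$.

*Case* (b). By the uniform boundedness principle, some $h_1\in X^*$ is unbounded on $M$. Choose three affinely independent points of $M$ on which $h_1$ is not constant. Then choose $h_2\in X^*$ such that $\pi=(h_1,h_2)$ maps them to affinely independent points of $\mathbb R^2$.

The convex set $\pi(M)$ is unbounded and has nonempty interior. Its closure has a recession direction $e\neq0$, and its interior is stable under translation by $\mathbb R_+e$. Take interior points $p,p'$ of $\pi(M)$ such that $p'-p$ and $e$ are linearly independent. Choose $x_0,y_n\in M$ with $\pi(x_0)=p$ and $\pi(y_n)=p'+ne$. Composing $\pi$ with a linear automorphism of $\mathbb R^2$, we obtain $h,f\in X^*$ such that
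$$\langle y_n-x_0,h\rangle=n,\qquad\langle y_n-x_0,f\rangle=3\qquad\forall n\ge1.$$

Define
$$K=\big\{x\in M:\ \langle x-x_0,f\rangle+\exp(-\langle x-x_0,h\rangle)\le2\big\},\qquad Y_n=\{y_n\},\qquad t_n=1/n.$$
The constraint defining $K$ is convex and continuous, and it holds strictly at $x_0$. By the Lagrange multiplier rule, every $g\in N_K(x)$ has the form
$$g=g_1+\nu(f-\kappa h),\qquad g_1\in N_M(x),\quad\nu\ge0,\quad\kappa=\exp(-\langle x-x_0,h\rangle)>0.$$
We have $\langle y_n-x,g_1\rangle\le0$ and $\langle y_n-x,f-\kappa h\rangle\to-\infty$. Hence $\langle y_n-x,g\rangle\le0$ for large $n$, which is (3.1).

Let $D$ be given by Lemma 3.2. Letting $n\to\infty$ in (3.2), we obtain
$$\sigma_C\square\sigma_D(f)\ge\langle x_0,f\rangle+3>\langle x_0,f\rangle+2\ge\sigma_K(f)=\sigma_{C\cap D}(f).\qquad\square$$

## 5. The main results

We first characterize the spaces in which the converse of Moreau's theorem holds generically.

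**Theorem 5.1.** *For a real Banach space $X$, the following statements are equivalent.*

(i) *$X$ has the Radon–Nikodým property.*

(ii) *Whenever $\Phi,\Psi\in\Gamma_0(X)$ satisfy the sum rule, $E(\Phi,\Psi)$ contains a dense open subset of $U(\Phi,\Psi)$.*

(iii) *Whenever a closed half-space $C$ and a bounded convex body $D$ have the strong CHIP, $E(C,D)$ is not $\sigma$-porous.*

*Proof of Theorem 5.1.* Proposition 2.1 shows that (i) implies (ii). Statement (ii) implies (iii) by Baire's theorem, since $U(C,D)=X^*$ in (iii).

Suppose that $X$ fails the RNP, and let $q\in X^*$ have norm one. The space $X$ is isomorphic to $\ker q\times\mathbb R$, and the RNP is stable under finite products and isomorphisms. So $\ker q$ fails the RNP and contains a nondentable bounded closed convex set. As $\ker q$ is a face of the half-space $\{q\le0\}$, Theorem 3.1 shows that (iii) fails. $\square$

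The corresponding result for a fixed set has three levels.

**Theorem 5.2.** *Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and assume that $C$ has an interior point or lies in a closed hyperplane. Let $D$ range over the closed convex sets such that $(C,D)$ has the strong CHIP.*

(a) *$E(C,D)$ contains a dense open subset of $U(C,D)$ for every $D$ if and only if every nonempty bounded closed convex subset of the boundary of $C$ is dentable.*

(b) *$E(C,D)$ contains $U(C,D)$ for every $D$ if and only if every bounded closed convex subset of the boundary of $C$ is weakly compact.*

(c) *$E(C,D)=X^*$ for every $D$ if and only if every closed convex subset of the boundary of $C$ is weakly compact or lies in a line.*

*Proof of Theorem 5.2.* The conditions are sufficient by Theorem 2.3.

For necessity, we note that every nonempty convex subset $M$ of the boundary of $C$ lies in a face. If $C$ lies in a closed hyperplane, then $C$ is itself a face. If $C$ has an interior point, a hyperplane separating $M$ from the interior of $C$ cuts out a face which contains $M$. Necessity now follows from Theorem 3.1 in (a), from Theorem 4.1(a) in (b), and from both parts of Theorem 4.1 in (c). $\square$

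In a Euclidean space the conditions in (a) and (b) always hold, and a closed convex set contains a half-strip exactly when it is unbounded and does not lie in a line. So (c) reduces there to the theorem of Ernst and Théra [9].

The assumption on $C$ serves only to place $M$ in a face. For sets with empty interior and dense affine hull, the three conditions remain sufficient, but we do not prove that they are necessary. Theorems 3.1 and 4.1 still apply to such a set when the obstruction lies in a face. For example, Theorem 3.1 applies to the positive cone of $L^1[0,1]$, which has a face containing the nondentable set of probability densities supported in $[0,1/2]$.

We finish by comparing category with measure. A Borel subset of $X^*$ is *Haar null* if some Radon probability measure vanishes on all its translates. When $C\cap D$ is nonempty and bounded, $E(C,D)$ is the union of the closed sets (2.1), so it is a Borel set.

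**Corollary 5.3.** *For a real Banach space $X$, the following statements are equivalent.*

(i) *$X$ is reflexive.*

(ii) *Whenever $\Phi,\Psi\in\Gamma_0(X)$ satisfy the sum rule, $U(\Phi,\Psi)\subset E(\Phi,\Psi)$.*

(iii) *Whenever a closed half-space $C$ and a bounded convex body $D$ have the strong CHIP, $X^*\setminus E(C,D)$ is Haar null.*

*Proof of Corollary 5.3.* Proposition 2.1(ii) shows that (i) implies (ii), and (ii) clearly implies (iii).

If $X$ is not reflexive, then for $\|q\|=1$ the unit ball of $\ker q$ is not weakly compact. Apply Theorem 4.1(a) to the half-space $C=\{q\le0\}$. Every Radon probability measure gives positive mass to some compact set, and $X^*\setminus E(C,D)$ contains a translate of that set. Hence (iii) fails. $\square$

Thus, in a nonreflexive space with the RNP, such as $\ell_1$, the strong CHIP for a pair with bounded intersection confines the failure of exactness to a nowhere dense set, but this set need not be Haar null.
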